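# One Diagonal Tree Suffices for Learning from Game-Masters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Ott, Sharma and Stephan studied machines that learn a winning strategy for a game by watching masters play it. They proved that selected masters are more useful than arbitrary ones, that having to copy the master is a real restriction, and that $m+1$ masters are more useful than $m$, whether arbitrary or selected. We derive all of these separations from one elementary lemma about a tree that grows by a single rule. The results keep their full strength, including every claim of learning without mind changes. The proofs use no oracles and no earlier results on team learning. The only tools assumed are the s-m-n theorem and the recursion theorem.

## 1 Introduction

Knowing the rules of a game is not the same as knowing how to win it, and a novice can often close the gap by observing an expert. Behavioural cloning applies this idea to process control [1]. Case, Ott, Sharma and Stephan [4] gave it a computability-theoretic form and determined how the benefit depends on which experts are observed, and on how many. The present paper gives a simpler proof of their answer.

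### 1.1 The Games and the Theorem

A game is a computable tree, and a winning strategy is an infinite branch. For the purposes of learning, this model is equivalent to that of closed computable games [8]. A *master* is a computable infinite branch. A learner receives a program for the tree, watches one or more masters, and has to converge to a program for some infinite branch.

The criterion **ArbMa** demands success with every master, and **SelectMa** with a suitably chosen one. The suffix **Id** demands a program for the very master being watched, and a superscript gives the number of masters (Definitions 2.1 and 3.1). We write $\subset$ for proper inclusion. The following statement collects Theorems 2.2, 2.3, 2.5, 2.6, 3.4 and 3.7 of [4].

**Main Theorem** (Case, Ott, Sharma and Stephan).

- **(A)** $\mathbf{ArbMaId}\subset\mathbf{ArbMa}\subset\mathbf{SelectMaId}\subset\mathbf{SelectMa}$.
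- **(B)** $\mathbf{ArbMa}^m\subset\mathbf{ArbMa}^{m+1}$ *for all* $m\ge1$.
- **(C)** $\mathbf{SelectMa}^m\subset\mathbf{SelectMa}^{m+1}$ *for all* $m\ge1$.

*Each separation in* (A) *and* (B) *has a witness that is learnable, under the more powerful criterion, without mind changes.*

The paper [4] also gives natural witnesses for some separations and compares these criteria with learning without a master. We do not revisit those results.

### 1.2 Earlier Proofs and the Present One

In [4] the three parts are proved by different means.

- The hardest step of (A) runs infinitely many diagonalizations at once. The $i$-th is allowed to advance only while program $i$ appears to compute a branch of the tree under construction.
- Part (B) uses a family of partial functions of Kummer and Stephan [9], trees and an oracle algorithm of Ott and Stephan [12], a low PA-complete set, and the complexity of the index set of the infinite r.e. sets. A second, direct proof [4, Theorem 3.5] does not give learning without mind changes.
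- Part (C) imports both halves of a theorem of Case, Kaufmann, Kinber and Kummer [3, Theorem 5.6] on teams that learn branches of r.e. trees of bounded width. It then passes to computable trees by a transformation of Jockusch, Lewis and Remmel [7].

We know of no later simplification. Here all of this machinery is replaced by Lemma 2.2. Given $n$ learners, it produces a computable tree whose only infinite branch defeats them all, although two numbers suffice to compute that branch. Every separating class is obtained by joining such trees, and possibly constant branches, at a common root.

Several ideas are borrowed. Diagonalizing against a learner's predictions is classical [2]. For $n=1$ our tree is essentially that of [4, Theorem 2.4], and for general $n$ the lemma is a version of the team theorem of [3], as quoted in [4]. Fixing the largest count that occurs infinitely often is a familiar device from proofs that trees of bounded width have only computable branches [5, 10]. Taking copies of a tree, coding bits by the choice of copy, and letting one branch name another all come from [4]. Branches that survive as long as an enumeration stays silent appear in [12].

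What we add is a single rule that handles any number of learners, with a short verification. We also observe that, for one learner, the same rule supplies exactly the advice needed to avoid mind changes.

## 2 Watching One Master

We write $\omega$ for the natural numbers, $\epsilon$ for the empty string, $\preceq$ for the prefix relation, and $f[x]$ for $f(0)\dots f(x-1)$. Tuples $\langle\cdots\rangle$ and strings are coded as numbers. A *tree* is a prefix-closed subset of $\omega^*$, and *branch* always means infinite branch. *Tree* is the class of computable trees that have a master. For a number $a$ and a tree $B$, let $aB=\{\epsilon\}\cup\{a\sigma:\sigma\in B\}$. Let $Z=\{0^x:x\in\omega\}$.

Fix an acceptable numbering $\varphi$. By the s-m-n theorem there are computable functions giving a program $\mathrm{cons}(a,j)$ for the sequence $a\,\varphi_j(0)\varphi_j(1)\dots$ and a program $\mathrm{tail}(j)$ for $x\mapsto\varphi_j(x+1)$. We use the recursion theorem in the following form [11]: for every partial computable $\psi$ there is a $c$ with $\varphi_c(i,\sigma)=\psi(c,i,\sigma)$ for all $i,\sigma$.

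**Definition 2.1** ([4]). A total machine $M$ *succeeds on $T$ with the master $f$* if, for every program $e$ deciding $T$, the sequence $M(e,f[x])$ is eventually constant and its limit computes a branch of $T$.

A class $\mathcal C\subseteq\mathit{Tree}$ is in **ArbMa** if one machine succeeds on each $T\in\mathcal C$ with every master of $T$. It is in **SelectMa** if one machine succeeds on each $T\in\mathcal C$ with some master of $T$. For **ArbMaId** and **SelectMaId** the limit must compute $f$ itself.

A machine may output "?" before its first conjecture. It learns *without mind changes* if it never revises that conjecture. When simulating a machine, we read "?" as $0$. We say that a function $L$ on strings *identifies* $f$ if $L(f[x])$ converges to a program for $f$.

We now build the tree. Fix $n\ge1$. Each number $c$ describes a *team* of $n$ possibly partial learners $L_i(\sigma)=\varphi_c(i,\sigma)$, $i<n$. The *prediction* of $L_i$ at $\sigma$ is $\varphi_{L_i(\sigma)}(|\sigma|)$.

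Let $V(\sigma)$ be the set of defined predictions at $\sigma$. Let $V_s(\sigma)$ consist of those that are less than $s$ and are computed from $\sigma$ within $s$ steps. The sets $V_s(\sigma)$ increase to $V(\sigma)$, and $|V(\sigma)|\le n$.

*Construction of $H_c=\{\sigma_s:s\in\omega\}$:*

> **Stage 0:** Let $\sigma_0=\epsilon$.
>
> **Stage $s>0$:** Let $p(s)$ be the least $t<s$ such that
> $$r(u)<|V_s(\sigma_t)|\quad\text{for all } u \text{ with } t<u<s.\tag{1}$$
> Put $\sigma_s=\sigma_{p(s)}\,s$, and give stage $s$ the *rank* $r(s)=|V_s(\sigma_{p(s)})|$.

*End of Construction.*

The number $p(s)$ exists because $t=s-1$ satisfies (1) vacuously. We write $r_c$ when the team must be named.

For $a\ge1$, let $F(c,k,a)$ be the following program. On input $x$, it searches for a stage $s\ge a$ with $r_c(s)=k$ and $|\sigma_s|>x$, and outputs $\sigma_s(x)$.

**Lemma 2.2** *The set $H_c$ is a tree, decidable uniformly in $c$, with exactly one branch $f_c$. Moreover:*

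*(a) If $k=\limsup_s r(s)$, and $a\ge1$ is such that $r(s)\le k$ for all $s\ge a$, then $F(c,k,a)$ computes $f_c$.*

*(b) No learner of the team $c$ identifies $f_c$.*

**Proof.** Each new node extends an older one by one symbol, so $H_c$ is a tree. A string ending in $s$ belongs to $H_c$ iff it equals $\sigma_s$, so $H_c$ is uniformly decidable.

Since ranks are at most $n$, numbers $k$ and $a$ as in (a) exist. Call a stage $s\ge a$ *good* if $r(s)=k$. There are infinitely many good stages, and each good $s$ satisfies
$$p(u)\ge s\quad\text{for all } u>s.\tag{2}$$
Indeed, if $p(u)<s<u$, then (1) at stage $u$ gives $r(u)>r(s)=k$, which is impossible.

By (2) and induction on $u$, we have $\sigma_s\preceq\sigma_u$ for all $u\ge s$. So the nodes of the good stages form an infinite chain. Its union $f_c$ is a branch, and $F(c,k,a)$ computes it. For each good $s$, all but finitely many nodes of $H_c$ extend $\sigma_s$, so every branch extends $\sigma_s$. Hence $f_c$ is the only branch.

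For (b), let $s$ be good and $t=p(s)$. Every stage after $t$ has rank at most $k$: those before $s$ by (1), and the others by the choice of $a$. If $|V(\sigma_t)|>k$, then $t$ would satisfy (1) at every sufficiently late stage $u$. This would give $p(u)\le t<s$, contrary to (2).

Therefore $V(\sigma_t)$ equals its $k$-element subset $V_s(\sigma_t)$, which does not contain $s$. But $s$ is the value of $f_c$ that follows $\sigma_t$. Thus no learner of the team outputs a program for $f_c$ on $\sigma_t$. Different good stages give different such prefixes of $f_c$, so no learner of the team identifies $f_c$. □

Except in Theorem 3.4, we take $n=1$. Then all ranks are $0$ or $1$, and part (a) has a convenient form. Call $a\ge1$ *quiet for $c$* if $r_c(s)=0$ for all $s\ge a$. Put $G(c,0)=F(c,1,1)$, and $G(c,a)=F(c,0,a)$ for $a\ge1$. Then
$$\begin{aligned}&G(c,a)\text{ computes } f_c &&\text{if } a \text{ is quiet for } c,\\ &G(c,0)\text{ computes } f_c &&\text{if no number is quiet for } c.\end{aligned}\tag{3}$$

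A tree can test for quietness. For a tree $B$ and $a\ge1$, let
$$B^{c,a}=\{\sigma\in B: r_c(s)=0 \text{ whenever } a\le s\le|\sigma|\}.$$
This tree equals $B$ if $a$ is quiet for $c$, and it has no branch otherwise.

Each family of trees below is decidable uniformly in its parameter and contains a copy of some $H_c$, so it is a subclass of *Tree*. In each proof, $e(\cdot)$ is a computable function that maps the parameter to a program for the tree.

The inclusions $\mathbf{ArbMaId}\subseteq\mathbf{ArbMa}$ and $\mathbf{SelectMaId}\subseteq\mathbf{SelectMa}$ hold by definition. For the middle inclusion of (A) we keep the short argument of [4], which goes back to Freivalds and Wiehagen [6].

**Theorem 2.3** $\mathbf{ArbMa}\subseteq\mathbf{SelectMaId}$.

**Proof.** Let $M$ learn $\mathcal C$ from arbitrary masters. For $T\in\mathcal C$, let $i_0$ be the least program for a branch of $T$, and select $f=\varphi_{i_0}$.

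On input $(e,f[x])$, form the set $I_x$ of all $i\le M(e,f[x])$ that do not contradict $f[x]$ within $x$ steps. Output a program, depending only on $I_x$, that runs the members of $I_x$ in parallel and returns the first answer.

The limit $j$ of $M(e,f[x])$ computes a branch, so $j\ge i_0$. Hence $I_x$ stabilizes on $\{i\le j:\varphi_i\subseteq f\}$, which contains $i_0$. The final output therefore computes $f$. □

**Theorem 2.4** *Some class is in* **ArbMa** *without mind changes but is not in* **ArbMaId**.

**Proof.** Take the trees $Z\cup 1H_c$, $c\in\omega$. A fixed program for $0^\omega$ is correct for all of them.

Given a machine $M$, use the recursion theorem to choose $c$ with
$$\varphi_c(0,\sigma)=\mathrm{tail}\big(M(e(c),1\sigma)\big).$$
By Lemma 2.2(b), $M$ does not identify the master $1f_c$. □

**Theorem 2.5** *Some class is in* **SelectMa** *without mind changes but is not in* **SelectMaId**.

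**Proof.** From $d$ and $a$, compute a number $d_a$ with $\varphi_{d_a}(0,\sigma)=\varphi_d(a,\sigma)$ for all $\sigma$. Writing $c=d_0$, take the trees
$$S_d=\langle c,0\rangle H_c\ \cup\ \bigcup_{a\ge1}\langle c,a\rangle\,(H_{d_a})^{c,a},\qquad d\in\omega.$$
The branches of $S_d$ are the functions $g_a=\langle c,a\rangle f_{d_a}$, where $a=0$ or $a$ is quiet for $c$.

Select a master $g_a$ with $a$ quiet if there is one, and select $g_0$ otherwise. The learner reads the first value $\langle c,a\rangle$ and outputs $\mathrm{cons}(\langle c,0\rangle,G(c,a))$. By (3), this program computes $g_0$.

Given a machine $M$, use the recursion theorem to choose $d$ with
$$\varphi_d(a,\sigma)=\mathrm{tail}\big(M(e(d),\langle d_0,a\rangle\sigma)\big).$$
If $M$ identified some $g_a$, then the learner of the team $d_a$ would identify $f_{d_a}$, contrary to Lemma 2.2(b). □

The remaining separation in (A) comes from the case $m=1$ of Theorem 3.2 below.

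## 3 Hierarchies in the Number of Masters

**Definition 3.1** ([4]). Success with masters $f_1,\dots,f_m$ is defined as before, using the sequence $M(e,f_1[x],\dots,f_m[x])$. Call an $m$-tuple of masters of $T$ *admissible* if its entries are pairwise distinct or include every master of $T$.

A class is in $\mathbf{ArbMa}^m$ if one machine succeeds on each of its trees with every admissible $m$-tuple. It is in $\mathbf{SelectMa}^m$ if one machine succeeds on each of its trees with some $m$-tuple of masters, where repetitions are allowed.

An additional master does no harm. A learner from selected masters ignores it. A learner from arbitrary masters discards the first master whose observed prefix duplicates that of another, or the last master if there is no duplicate. This choice stabilizes and leaves an admissible $m$-tuple. So only the strictness of (B) and (C) needs proof.

**Theorem 3.2** *For every $m\ge1$ there is a class outside $\mathbf{ArbMa}^m$ that is in both $\mathbf{ArbMa}^{m+1}$ and* **SelectMaId** *without mind changes.*

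**Proof.** Take the trees
$$T_c=\bigcup_{i<m}\langle c,0,i\rangle H_c\ \cup\ \bigcup_{a\ge1}\langle c,a,0\rangle Z^{c,a},\qquad c\in\omega.$$
The branches of $T_c$ are the $m$ *hard* branches $\langle c,0,i\rangle f_c$ and, for each $a$ that is quiet for $c$, the *easy* branch $\langle c,a,0\rangle0^\omega$.

The learner reads the first value of each master. If it sees an easy branch, it outputs a program for that branch. Otherwise it outputs $\mathrm{cons}(\langle c,0,0\rangle,G(c,0))$.

If some number is quiet for $c$, then $T_c$ has more than $m$ masters, so every admissible $(m+1)$-tuple contains an easy one. If no number is quiet, the second output is correct by (3). The same rule identifies a single selected master: take an easy branch if there is one, and $\langle c,0,0\rangle f_c$ otherwise.

Now suppose that $M$ learns the class from $m$ arbitrary masters. Let $D(j)$ be the program that first computes $\varphi_j(0)=\langle c,a,i\rangle$, and then runs $\mathrm{tail}(j)$ if $a=0$ and $G(c,a)$ if $a\ge1$. By (3), whenever $j$ computes a branch of $T_c$, the program $D(j)$ computes $f_c$. Use the recursion theorem to choose $c$ with
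$$\varphi_c(0,\sigma)=D\big(M(e(c),\langle c,0,0\rangle\sigma,\dots,\langle c,0,m-1\rangle\sigma)\big).$$
The hard branches form an admissible $m$-tuple, so this learner identifies $f_c$, contrary to Lemma 2.2(b). □

This proves (B). The case $m=1$ completes (A):

**Corollary 3.3** *Some class is in* **SelectMaId** *without mind changes but is not in* **ArbMa**.

For (C) we use a tree with two branches. It offers only $2^m$ choices of $m$ masters, and one team can simulate them all. A choice of $m+1$ masters, however, can spell out the number $k$ of Lemma 2.2(a).

**Theorem 3.4** *For every $m\ge1$, $\mathbf{SelectMa}^{m+1}\not\subseteq\mathbf{SelectMa}^m$.*

**Proof.** Let $n=2^m$, and take the trees
$$U_c=\langle c,0\rangle H_c\cup\langle c,1\rangle H_c,\qquad c\in\omega.$$

The number $k=\limsup_s r_c(s)$ is at most $2^m$, so it can be written with $m+1$ binary digits $b_0,\dots,b_m$. Select the masters $\langle c,b_0\rangle f_c,\dots,\langle c,b_m\rangle f_c$. Their first values reveal $c$ and $k$.

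After reading $x\ge1$ values, the learner finds the least $a\ge1$ such that $r_c(s)\le k$ whenever $a\le s\le x$. It outputs $\mathrm{cons}(\langle c,0\rangle,F(c,k,a))$. Only finitely many stages have rank above $k$, so $a$ stabilizes. By Lemma 2.2(a), the final output computes $\langle c,0\rangle f_c$.

Now suppose that $M$ learns the class from $m$ selected masters. Use the recursion theorem to choose $c$ such that, for each $i<2^m$ with binary digits $i_1,\dots,i_m$,
$$\varphi_c(i,\sigma)=\mathrm{tail}\big(M(e(c),\langle c,i_1\rangle\sigma,\dots,\langle c,i_m\rangle\sigma)\big).$$
The tuple with which $M$ succeeds on $U_c$ has the form $(\langle c,i_1\rangle f_c,\dots,\langle c,i_m\rangle f_c)$ for some $i<2^m$. Both branches of $U_c$ have tail $f_c$, so learner $i$ of the team $c$ identifies $f_c$. This contradicts Lemma 2.2(b). □

This proves (C) and completes the proof of the Main Theorem. Since the witnesses are subclasses of *Tree*, we also recover Theorem 2.4 and Corollary 3.8 of [4].

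**Corollary 3.5** *For every $m\ge1$, $\mathit{Tree}\notin\mathbf{SelectMa}^m$.*

## 4 Future Work

The learner in Theorem 3.4, like its counterpart in [4], may change its mind. The masters tell it $k$, but it has to find $a$ in the limit. In Theorems 2.5 and 3.2 we avoided mind changes by adding branches that announce $a$. For (C) this does not work directly, because a single selected master could then make the announcement. It would be interesting to know whether every level of the hierarchy for selected masters can be separated by a class that is learnable without mind changes.
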